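# Sharp Causal Bounds Can Need Exponentially Many Samples: A Dichotomy for Quasi-Markovian Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasi-Markovian causal diagram and a positive distribution over its discrete variables determine a credal network, which gives sharp bounds on every counterfactual probability. In applications the distribution has to be estimated. We ask how many observations are needed, in the worst case, to estimate the bounds when the structural equations are unknown. For each fixed quasi-Markovian diagram, the answer is either polynomial or exponential in the number of states per variable. A simple condition on the parents of confounded variables decides which. The instrumental-variable diagram is on the exponential side. With a binary outcome, $k\ge4$ treatments and fewer than $2k$ instrument values, estimating the sharp lower bound on a causal effect with error below $1/14$ takes more than $4^{\lfloor (k-1)/3\rfloor}$ observations. The hard distributions have no rare cells, but they lie exponentially close to the boundary of the model. We also let the number $n$ of variables grow, keeping the local tables of bounded size and bounded away from zero. The minimax sample complexity for accuracy $\varepsilon$ is then $\Theta(n^2/\varepsilon^2)$, and the lower bound already holds for binary Markovian models.

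## 1 Introduction

Observational data rarely settle a causal question. When they do not, one can still report the range of answers that the data and the assumptions leave open. The classical example is a trial with imperfect compliance, where Balke and Pearl (1997) obtained this range by linear programming.

Zaffalon et al. (2020) turned this approach into a general method. They showed that, in a *quasi-Markovian* model, the exogenous distributions that reproduce a positive observational distribution are described by a credal network. Sharp causal bounds thus become standard inferences in that network. Their construction takes the observational distribution as known, and they suggest replacing it by an empirical one in practice. The cost of this replacement is the subject of the present paper.

One might expect that a sample large enough to learn the distribution is also large enough to learn the bounds. This fails in two ways.

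The first concerns the number of states. We call a confounded component *nested* if the sets of parents that its members have outside the component form a chain, which increases along the arcs inside it. If every component is nested, a sample of size polynomial in the local tables suffices for all counterfactual probabilities at once. In every other quasi-Markovian diagram, some query needs exponentially many observations, even when every joint state has at least inverse-polynomial probability. This includes an ordinary causal effect in the instrumental-variable diagram. With 100 treatments the observational table has fewer than 40,000 cells, yet more than $7\cdot10^{19}$ observations may be needed.

The second concerns the number $n$ of variables. With local tables of bounded size and bounded away from zero, the optimal sample size is of order $n^2/\varepsilon^2$. Under comparable assumptions, identifiable interventional distributions can be learned from a sample of size nearly linear in $n$ (Bhattacharyya et al., 2020).

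Several methods account for sampling error in causal bounds (Zhang et al., 2022; Duarte et al., 2024; Zaffalon et al., 2024). Closest to our setting, Song et al. (2024) characterize the categorical instrumental-variable model and construct confidence intervals for it. Our lower bounds limit how short any such intervals can be. Boushehrian et al. (2026) study the size of closed-form instrumental bounds, which is a different obstacle. Schulman and Srivastava (2016) found identifiable effects that are extremely ill-conditioned, in diagrams of growing size, whereas our exponential bound needs only three variables. We are not aware of earlier minimax results of the kind given here.

Some ingredients are classical. The general upper bound is an explicit form of Hoffman's (1952) error bound. Zero-one linear systems are known to be ill-conditioned in the worst case (Alon and Vu, 1997). Our task is to realize such a system with positive data that do not reveal its solution. The quadratic lower bound compares two mixtures, as is usual for nonsmooth functionals (Cai and Low, 2011), and builds them from cosets of a code, as in Wyner (1975).

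Section 2 fixes the notation. Section 3 gives an estimator, its guarantee, and the quadratic lower bound. The exponential lower bound and the dichotomy are in Section 4, and some consequences are in Section 5. Section 6 lists open questions. The proofs of the theorems are in Appendix A.

## 2 Background Material

### 2.1 Structural Causal Models

Each endogenous variable $V$ takes values in a finite set $\Omega_V$ with at least two elements. We consider acyclic diagrams $\mathcal G$ whose exogenous variables are independent roots. The diagram is *quasi-Markovian* if each endogenous variable has exactly one exogenous parent. The children of one exogenous variable then form a *component* $B$. The diagram is *Markovian* if all components are singletons.

Let $\mathrm{Pa}(V)$ be the set of endogenous parents of $V\in B$. Its *external parents* are $\mathrm{Ext}(V):=\mathrm{Pa}(V)\setminus B$. We put $E_B:=\bigcup_{V\in B}\mathrm{Ext}(V)$, and we let $s_B$ be the number of joint states of $B\cup E_B$.

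The structural equations are unknown. We therefore identify the exogenous variable of $B$ with the tuple $R_B=(R_V)_{V\in B}$ of *response functions* $R_V:\Omega_{\mathrm{Pa}(V)}\to\Omega_V$. A *model* consists of one probability mass function (PMF) $\mu_B$ over $R_B$ for each component.

A *counterfactual event* $\Gamma$ is any set of joint values of the response functions. This covers statements about a single intervention, such as "$Y=1$ under $\mathrm{do}(x)$", and statements that compare several interventions.

### 2.2 Credal Networks and Causal Bounds

For $e\in\Omega_{E_B}$, let $\Phi_e(R_B)\in\Omega_B$ be the solution of the equations of $B$ when its external parents are set to $e$. A PMF $\mu_B$ induces the *kernel*
$$Q(x_B\mid e):=\mu_B\big(\Phi_e(R_B)=x_B\big).$$
Kernels that arise in this way are *feasible*. They form a polytope $\mathcal Q_B$. We write $K_B(Q)$ for the credal set of all $\mu_B$ that induce $Q$.

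An endogenous PMF $P$ is *compatible* with $\mathcal G$ if some model generates it. Fix a topological order. For $V\in B$, let $\Pi_V$ consist of the members of $B$ that precede $V$, their endogenous parents, and $\mathrm{Pa}(V)$. We use the following result (Tian and Pearl, 2002; Zaffalon et al., 2020, Theorem 2).

*If $P$ is strictly positive and compatible with a quasi-Markovian diagram, then a model generates $P$ if and only if $\mu_B\in K_B(Q_B)$ for every $B$, where*
$$Q_B(x_B\mid e)=\prod_{V\in B}P(x_V\mid x_{\Pi_V}).\tag{1}$$

The sets $K_B(Q_B)$ and the response functions thus define a credal network (Cozman, 2000). Its lower and upper probabilities, $\underline\theta_P(\Gamma)$ and $\overline\theta_P(\Gamma)$, are the *sharp bounds* on the probability of $\Gamma$. Each determines the other by complementation.

### 2.3 Sample Complexity

A strictly positive $P$ is *$\alpha$-positive* if, for each $B$, every joint state of $B\cup E_B$ has probability at least $\alpha$.

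The *sample complexity* of a bound, at accuracy $\varepsilon$, is the least $N$ for which some estimator based on $N$ independent draws from $P$ is within $\varepsilon$ of the bound with probability at least $2/3$. This is required for every compatible $\alpha$-positive $P$. No limit is placed on computation.

We write $\mathrm{TV}$ for total variation distance. For kernels, $\|Q-Q'\|_1$ is the sum of absolute differences over both $x_B$ and $e$.

## 3 Coping with Finite Samples

### 3.1 Learning the Credal Sets

An error in a kernel moves the corresponding credal set. How far it moves depends on the following property.

**Definition 1.** A component $B$ is *nested* if:

1. for all $V,V'\in B$, one of $\mathrm{Ext}(V)$ and $\mathrm{Ext}(V')$ contains the other; and
2. $\mathrm{Ext}(V)\subseteq\mathrm{Ext}(V')$ for every arc $V\to V'$ inside $B$.

**Example 1.** Singletons are nested, and so is any component whose members have the same external parents. In the front-door diagram $X\to M\to Y$, the component $\{X,Y\}$ is nested. In the instrumental diagram $Z\to X\to Y$, the component $\{X,Y\}$ violates the second condition. In Bell's diagram, with arcs $Z\to V$ and $Z'\to V'$, the component $\{V,V'\}$ violates the first.

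An empirical kernel need not be feasible, in which case its credal set is empty. Algorithm 1 therefore adds a projection to the construction of Zaffalon et al. (2020). In the Markovian case the projection does nothing.

> **Algorithm 1.** Given a quasi-Markovian diagram and a sample, return a credal network. For each component $B$:
>
> 1. Compute $\hat Q_B$ from Equation (1) with empirical conditional frequencies. Use the uniform PMF for unobserved conditioning states.
> 2. Find $\check Q_B\in\mathcal Q_B$ that minimizes $\|\check Q_B-\hat Q_B\|_1$. This is a linear program.
> 3. Return the credal set $K_B(\check Q_B)$.

Let $\underline{\hat\theta}(\Gamma)$ be the lower probability of $\Gamma$ in this network. Put $\kappa_B:=|B|$ if $B$ is nested, and $\kappa_B:=(s_B+1)!$ otherwise.

**Theorem 1.** *For every quasi-Markovian diagram and every compatible $\alpha$-positive $P$, Algorithm 1 applied to $N$ observations satisfies*
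$$\mathbb E\,\max_\Gamma\big|\underline{\hat\theta}(\Gamma)-\underline\theta_P(\Gamma)\big|\le\frac{3}{\sqrt{\alpha N}}\sum_B\kappa_B\,|B|\,s_B .$$

By Markov's inequality, $81\big(\sum_B\kappa_B|B|s_B\big)^2/(\alpha\varepsilon^2)$ observations suffice for all bounds simultaneously. Two features of this expression look wasteful: the sum over components is squared, and $\kappa_B$ can be huge. We show that the square cannot be removed, and that $\kappa_B$ cannot be made polynomial unless $B$ is nested.

### 3.2 The Markovian Case

If $s_B$ and $1/\alpha$ are bounded, Theorem 1 gives $O(n^2/\varepsilon^2)$ observations for $n$ variables. A simple example shows that Algorithm 1 can need a quadratic number.

**Example 2.** Consider the binary chain $V_0\to\dots\to V_n$, with $V_0$ fair and $V_i=V_{i-1}\oplus U_i$ for independent fair bits $U_i$. Let $\Gamma$ be the event that changing $V_0$ changes $V_n$. Its true probability is one.

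For any positive data, the event occurs exactly when every response function along the chain is nonconstant. Writing $p_i(v):=P(V_i=1\mid V_{i-1}=v)$, we get
$$\overline\theta_P(\Gamma)=\prod_{i=1}^n\big(1-|p_i(0)+p_i(1)-1|\big)$$
(compare Dawid et al., 2024).

Now use empirical frequencies. Given the observations of $V_0,\dots,V_{i-1}$, the $i$-th absolute value has mean at least $c/\sqrt N$ for an absolute constant $c>0$. The estimated upper bound therefore has mean at most $e^{-cn/\sqrt N}$. When $N=o(n^2)$, the estimated interval collapses to zero although the event is certain.

In the worst case no estimator improves on the quadratic order.

**Theorem 2.** *Let $n$ be sufficiently large and $0<\varepsilon\le1/10$. Consider the Markovian diagram with binary variables and arcs $X\to V_i$ for $i=1,\dots,n$, and let $\alpha=1/8$. There is an event $\Gamma$, involving only the interventions $\mathrm{do}(X=0)$ and $\mathrm{do}(X=1)$, whose upper probability has sample complexity greater than $n^2/(20000\,\varepsilon^2)$.*

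Together, Theorems 1 and 2 give the minimax order $\Theta(n^2/\varepsilon^2)$ over quasi-Markovian diagrams with bounded $s_B$ and $1/\alpha$. Algorithm 1 attains it.

## 4 Beyond Nested Components

The next example shows how a component that is not nested can amplify a small change in the data.

**Example 3.** Consider the instrumental diagram with binary $Y$. Write $W_x:=R_Y(x)$, and let $\nu$ be the joint PMF of these potential outcomes. Let $C$ be a conjunction of literals $W_x=c_x$, with $x$ in some set $S$.

A unit observed with $X=x\in S$ and $Y\ne c_x$ does not satisfy $C$. Since $Z$ is independent of the response functions of $X$ and $Y$, every instrument value $z$ gives
$$\nu(C)\le1-\sum_{x\in S}P(X=x,\,Y\ne c_x\mid z).\tag{2}$$
These inequalities generalize those of Pearl (1995); see Song et al. (2024).

Now take four binary potential outcomes $h,g,f,g'$ and the six conjunctions
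$$\begin{array}{lll}C_1:\ h=1,\,g=1,\,g'=0,&\quad C_2:\ h=1,\,g=1,\,f=0,&\quad C_3:\ h=0,\,f=0,\,g'=0,\\ C_4:\ h=0,\,g=1,&\quad C_5:\ f=1,&\quad C_6:\ h=1.\end{array}$$
Identify each conjunction with its indicator. Checking $h=0$ and $h=1$ separately gives
$$g'-2g+C_1+C_2+C_3+2C_4+C_5+C_6-1=h(1-g)(f+g')+(1-h)fg'\ \ge\ 0.\tag{3}$$
Upper bounds on the six conjunctions therefore yield $\nu(g'=1)\ge2\,\nu(g=1)-\text{constant}$. A chain of $T$ such steps multiplies a change in the first lower bound by $2^T$.

To obtain a statistical lower bound, the inequalities must be tight at positive data, and the data must not reveal the intermediate quantities. Both can be arranged.

**Theorem 3.** *Let $T\ge1$ and $k\ge3T+1$. Consider the instrumental diagram with a binary outcome, $k$ treatments and $6T+1$ instrument values. There are a treatment $x^*$ and two compatible PMFs $P_+$ and $P_-$ such that:*

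1. *under both PMFs, $Z$ is uniform and $P_\pm(x,y\mid z)\ge1/(1568k)$ for all $x,y,z$;*
2. *the sharp lower bound on $P(Y=1\mid\mathrm{do}(x^*))$ is $4/7$ under $P_+$ and $3/7$ under $P_-$;*
3. *for $N\le4^T$, the laws of $N$ observations from $P_+$ and from $P_-$ are within total variation distance $1/4$.*

*Consequently, for $\alpha=1/(1568k(6T+1))$ and $\varepsilon<1/14$, the sample complexity of this bound exceeds $4^T$.*

The same phenomenon occurs in every component that is not nested. Let $N_{\mathcal G}(k,\alpha,\varepsilon)$ be the largest sample complexity of a sharp bound in $\mathcal G$, over all counterfactual events and all state spaces with at most $k$ states per variable.

**Theorem 4.** *Let $\mathcal G$ be a fixed quasi-Markovian diagram. The constants below depend only on $\mathcal G$.*

1. *If every component is nested, then $N_{\mathcal G}(k,\alpha,\varepsilon)\le k^{O(1)}/(\alpha\varepsilon^2)$.*
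2. *Otherwise there is $c>0$ such that, for $\alpha=c/k^2$, every $\varepsilon<1/14$ and all large $k$,*
$$2^{ck}\le N_{\mathcal G}(k,\alpha,\varepsilon)\le2^{k^{O(1)}}/\varepsilon^2.$$

*The lower bound is attained by an event that compares at most two interventions. If some component violates the second condition of Definition 1, one intervention suffices.*

## 5 Consequences for Causal Analysis

The lower bounds also restrict inference about the causal effect itself.

**Example 4 (Confidence limits).** In the setting of Theorem 3, take any lower confidence limit for $P(Y=1\mid\mathrm{do}(x^*))$ with 95% coverage in every model. Some model generating $P_-$ has effect $3/7$, so under $P_-$ the limit is at most $3/7$ with probability at least $0.95$. If $N\le4^T$, it is then at most $3/7$ with probability at least $0.7$ under $P_+$. Yet every model generating $P_+$ has effect at least $4/7$.

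Restricting attention to binary variables does not help if components can be large.

**Example 5 (Binary variables).** For $d\ge2$, encode the treatment by $d$ bits, all in the component of $Y$, and the instrument by $d+1$ independent bits. Take $k=2^d$ and $T=\lfloor(k-1)/3\rfloor$. Let the surplus instrument values duplicate a value at which $P_+$ and $P_-$ agree. The proof of Theorem 3 is unchanged.

This gives a diagram with $n=2d+2$ binary variables in which a causal bound needs $2^{2^{\Omega(n)}}$ observations. The whole joint PMF can be learned in total variation from $O(2^n/\varepsilon^2)$ observations.

The hard distributions are special, in the following sense.

**Remark 1 (Distance from the boundary).** Suppose that every point of the affine hull of $\mathcal Q_B$ within $\ell_1$ distance $r$ of the true kernel $Q$ is feasible. Then $\kappa_B$ can be replaced by $1/r$ in Theorem 1.

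To see this, take a feasible $Q'$ with $0<t:=\|Q'-Q\|_1/r<1$. The kernels $Q^\pm:=Q\pm(Q'-Q)/t$ are feasible, and
$$Q'=(1-t)Q+tQ^+,\qquad Q=(Q'+tQ^-)/(1+t).$$
Mixing exogenous PMFs with the same weights moves any element of either credal set into the other, at total variation cost at most $t$.

The PMFs of Theorem 3 must therefore lie exponentially close to the boundary of the model. Positivity of the cells does not rule this out.

**Remark 2 (Given structural equations).** With $\kappa_B=(s_B+1)!$, Theorem 1 also holds when the structural equations are specified in advance, with feasibility and compatibility defined relative to them. That part of the proof uses only that kernels are sums of exogenous probabilities. The improvement for nested components needs unrestricted response functions.

## 6 Conclusions

An exact reduction to credal networks does not by itself make causal bounds learnable from samples of reasonable size. Among quasi-Markovian diagrams, a polynomial worst-case guarantee in the number of states holds exactly when all components are nested. Even with small positive tables, the worst-case cost is quadratic in the number of variables.

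Several questions remain. We have not determined the exact exponent in the second case of Theorem 4. Theorem 3 lets both the treatment and the instrument have many values, and we do not know whether it has an analogue for a binary treatment with a many-valued outcome. Finally, our classification concerns the hardest query in a diagram. A criterion for a given query would be a natural refinement.

## References

N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory A*, 79, 1997.

A. Balke and J. Pearl. Bounds on treatment effects from studies with imperfect compliance. *Journal of the American Statistical Association*, 92, 1997.

A. Bhattacharyya, S. Gayen, S. Kandasamy, A. Maran, and N. V. Vinodchandran. Learning and sampling of atomic interventions from observations. In *ICML*, 2020.

A. Boushehrian, M. R. Badri, S. Akbari, and N. Kiyavash. Fundamental limits and optimal methods for sharp analytical causal bounds in instrumental variable models. arXiv:2604.12802, 2026.

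T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 2011.

F. G. Cozman. Credal networks. *Artificial Intelligence*, 120, 2000.

P. Dawid, M. Humphreys, and M. Musio. Bounding causes of effects with mediators. *Sociological Methods & Research*, 53, 2024.

G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, and I. Shpitser. An automated approach to causal inference in discrete settings. *Journal of the American Statistical Association*, 119, 2024.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

J. Pearl. On the testability of causal models with latent and instrumental variables. In *UAI*, 1995.

R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.

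L. J. Schulman and P. Srivastava. Stability of causal inference. In *UAI*, 2016.

Y. Song, F. R. Guo, K. C. G. Chan, and T. S. Richardson. The categorical instrumental variable model: characterization, partial identification, and statistical inference. arXiv:2405.09510, 2024.

J. Tian and J. Pearl. A general identification condition for causal effects. In *AAAI*, 2002.

A. D. Wyner. The wire-tap channel. *Bell System Technical Journal*, 54, 1975.

M. Zaffalon, A. Antonucci, and R. Cabañas. Structural causal models are (solvable by) credal networks. In *PGM*, 2020. arXiv:2008.00463.

M. Zaffalon, A. Antonucci, R. Cabañas, D. Huber, and D. Azzimonti. Efficient computation of counterfactual bounds. *International Journal of Approximate Reasoning*, 171, 2024.

J. Zhang, J. Tian, and E. Bareinboim. Partial counterfactual identification from observational and experimental data. In *ICML*, 2022.

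## Appendix A. Proofs

**Lemma 1.** *Let $Q,Q'\in\mathcal Q_B$ and $\mu\in K_B(Q)$. There is $\mu'\in K_B(Q')$ with $\mathrm{TV}(\mu,\mu')\le\kappa_B\|Q-Q'\|_1$.*

**Proof.** *General components.* Let $M$ be the zero-one matrix, with $s=s_B$ rows, that maps a PMF to its kernel. Take any $\nu\in K_B(Q')$. The vector $(\nu-\mu,\,Q-Q')$ lies in the null space of $[M\mid I]$.

Every vector in a subspace is a sum of nonzero vectors of minimal support in that subspace, whose nonzero entries agree in sign with its own (Rockafellar, 1969). Here, by Cramer's rule, each such vector $(a,b)$ has at most $s+1$ nonzero entries, and it is proportional to an integer vector with entries of size at most $s!$. If $b\ne0$, it follows that $\|a\|_1\le(s+1)!\,\|b\|_1$.

Let $(a^*,b^*)$ be the sum of the terms with $b\ne0$. Then $b^*=Q-Q'$, and hence $Ma^*=Q'-Q$. Agreement of signs gives
$$\|a^*\|_1\le(s+1)!\,\|Q-Q'\|_1.$$
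It also shows that each entry of $\mu':=\mu+a^*$ lies between the corresponding entries of $\mu$ and $\nu$. Thus $\mu'\ge0$ and $M\mu'=Q'$. Summing the rows for one value of $e$ shows that $\mu'$ is normalized.

*Nested components.* Group the members of $B$ into layers $L_1,\dots,L_r$ according to their sets of external parents $E_1\subsetneq\dots\subsetneq E_r$. Let $e_j$ be the restriction of $e$ to $E_j$.

The parents in $B$ of a member of $L_j$ lie in $L_1\cup\dots\cup L_j$. Hence the part $\Phi_j$ of $\Phi_e$ in layer $j$ depends on $e$ only through $e_j$. So do the conditional PMFs $Q_j(\cdot\mid t)$ and $Q'_j(\cdot\mid t)$ of layer $j$ given the earlier layers. We define these arbitrarily, as functions of $e_j$ and $t$, on null events.

Draw $R_B$ from $\mu$. For $j=1,\dots,r$ and each $e_j$, draw a value $\Psi_j$ as follows. Take a maximal coupling of $Q_j(\cdot\mid\Phi_{<j})$ and $Q'_j(\cdot\mid\Psi_{<j})$. Using fresh randomness, draw its second coordinate given that the first equals $\Phi_j$.

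Fix $e$. The values $\Psi_{<j}$ depend only on $\Phi_{<j}$ and fresh randomness. Given $(\Phi_{<j},\Psi_{<j})$, the law of $\Phi_j$ is therefore $Q_j(\cdot\mid\Phi_{<j})$, and the law of $\Psi_j$ is $Q'_j(\cdot\mid\Psi_{<j})$. Thus $\Psi_e:=(\Psi_1,\dots,\Psi_r)$ has law $Q'(\cdot\mid e)$.

The probability that $\Phi_e$ and $\Psi_e$ first differ in layer $j$ is at most
$$\sum_tQ(t\mid e)\,\mathrm{TV}\big(Q_j(\cdot\mid t),Q'_j(\cdot\mid t)\big)\le\|Q(\cdot\mid e)-Q'(\cdot\mid e)\|_1.$$
The inequality follows by summing, over $t$ and $u$, the bound
$$Q(t)\,|Q_j(u\mid t)-Q'_j(u\mid t)|\le|Q(t,u)-Q'(t,u)|+Q'_j(u\mid t)\,|Q(t)-Q'(t)|,$$
in which $e$ is suppressed.

We now modify the response functions. For $V\in L_j$ and each $e_j$, consider the input of $R_V$ formed by $e_j$ and the $\Psi_e$-values of the parents of $V$ in $B$. Overwrite the output at this input with the $\Psi_e$-value of $V$. Distinct values of $e_j$ concern distinct inputs, because $\mathrm{Ext}(V)=E_j$.

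By induction along the topological order, the modified tuple $R'_B$ satisfies $\Phi_e(R'_B)=\Psi_e$ for every $e$. Its law $\mu'$ therefore belongs to $K_B(Q')$. Moreover, $R'_B=R_B$ unless $\Psi_e\ne\Phi_e(R_B)$ for some $e$. A union bound gives $\mathrm{TV}(\mu,\mu')\le r\|Q-Q'\|_1$, and $r\le|B|$. ∎

**Proof of Theorem 1.** Apply Lemma 1 in both directions to each component. Total variation is subadditive over products, and $\|\check Q_B-Q_B\|_1\le2\|\hat Q_B-Q_B\|_1$ because $Q_B$ is feasible. Hence
$$\max_\Gamma|\underline{\hat\theta}(\Gamma)-\underline\theta_P(\Gamma)|\le2\sum_B\kappa_B\|\hat Q_B-Q_B\|_1.$$

Consider $V\in B$ and a state of $\Pi_V$. This state has probability at least $\alpha$. If it occurs $m$ times, the empirical conditional PMF of $V$ has expected $\ell_1$ error at most $\sqrt{2|\Omega_V|/(m+1)}$. This includes the case $m=0$. For the binomial count $m$ we have $\mathbb E[1/(m+1)]\le1/(\alpha N)$. By Jensen's inequality, the expected error is at most $\sqrt{2|\Omega_V|/(\alpha N)}$.

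For fixed $e$, replace the factors of Equation (1) one at a time, keeping true factors before $V$ and empirical factors after it. Summing over $x_B$, each replacement costs an average of the above errors with deterministic weights. Therefore
$$\mathbb E\|\hat Q_B-Q_B\|_1\le|\Omega_{E_B}|\sum_{V\in B}\sqrt{\frac{2|\Omega_V|}{\alpha N}}\le\frac{\sqrt2\,|B|\,s_B}{\sqrt{\alpha N}}.$$
The claim follows from $2\sqrt2<3$. ∎

**Proof of Theorem 2.** *The event.* Let $\mathcal D$ be a uniformly random subspace of $\mathbb F_2^n$ of dimension $\lfloor n/2\rfloor$, and put $\mathcal L:=\mathcal D^\perp$. We identify vectors with their supports.

A given nonzero vector belongs to $\mathcal D$ with probability at most $2^{-n/2}$. Hence $\sum_{0\ne h\in\mathcal D}4^{-|h|}$ has mean at most $2^{-n/2}(5/4)^n$, which tends to zero. The probability that $\mathcal L$ contains a unit vector also tends to zero. For large $n$ we can thus fix $\mathcal D$ such that
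$$\sum_{0\ne h\in\mathcal D}4^{-|h|}\le\frac1{100}\tag{4}$$
and every coordinate equals one in exactly half of the vectors of $\mathcal D$.

A Hamming ball of radius $n/10$ has at most $2^{0.47n}$ points. For large $n$, some vector $c^*$ is therefore at distance greater than $n/10$ from $\mathcal L$. Define
$$D_i:=R_{V_i}(0)\oplus R_{V_i}(1),\qquad\Gamma:=\{D\in\mathcal L\}.$$

*The distributions.* Put $\delta:=25\varepsilon/n\le1/4$. For $c\in\mathbb F_2^n$, let $P_c$ have $X$ fair and
$$P_c(V_i=1\mid X=0)=\tfrac12+\delta,\qquad P_c(V_i=1\mid X=1)=\tfrac12+(-1)^{c_i}\delta.$$
These PMFs are $1/8$-positive. Each is generated by a model in which $D=c$ surely. So $\overline\theta_{P_c}(\Gamma)=1$ for $c\in\mathcal L$.

Now let $c\in c^*+\mathcal L$, and take any model generating $P_c$. The $D_i$ are independent, and the marginals imply $\Pr(D_i=c_i)\ge2\delta$. Let $m_i$ be a most probable value of $D_i$, and put $r_i:=\Pr(D_i\ne m_i)\le1/2$.

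If $m\notin\mathcal L$, choose $h\in\mathcal D$ with $h\cdot m=1$. Then
$$\Pr(\Gamma)\le\Pr(h\cdot D=0)=\tfrac12\Big(1-\prod_{i\in h}(1-2r_i)\Big)\le\tfrac12.$$

If $m\in\mathcal L$, the set $I:=\{i:m_i\ne c_i\}$ has more than $n/10$ elements, and $r_i\ge2\delta$ on $I$. For $h$ uniform in $\mathcal D$,
$$\Pr(\Gamma)=\mathbb E_h\prod_{i\in h}(1-2r_i)\le\mathbb E_h(1-4\delta)^{|h\cap I|}\le\frac{1+(1-4\delta)^{|I|}}2\le\frac{1+e^{-10\varepsilon}}2\le1-3\varepsilon.$$
The second inequality uses convexity and $\mathbb E_h|h\cap I|=|I|/2$. In both cases $\Pr(\Gamma)\le1-3\varepsilon$, so $\overline\theta_{P_c}(\Gamma)\le1-3\varepsilon$.

*Indistinguishability.* Let $N\le1/(32\delta^2)=n^2/(20000\varepsilon^2)$. Condition on the sampled values of $X$ and on the observations with $X=0$. Their law does not depend on $c$.

The remaining observations of the different $V_i$ are independent. Those of $V_i$ have law $p_{c_i}$, where $p_0$ and $p_1$ are products of at most $N$ Bernoulli laws with means $1/2+\delta$ and $1/2-\delta$. Write $p_b=\bar p\,(1+(-1)^b\phi)$, with $\bar p=(p_0+p_1)/2$. Then $\mathbb E_{\bar p}\phi=0$ and
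$$\rho:=\mathbb E_{\bar p}\phi^2\le\sum(\sqrt{p_0}-\sqrt{p_1})^2\le8N\delta^2\le\tfrac14.$$

If $c$ is uniform on a coset $c^\circ+\mathcal L$, the density of these observations with respect to $\bar p^{\otimes n}$ is
$$\sum_{h\in\mathcal D}(-1)^{h\cdot c^\circ}\prod_{i\in h}\phi_i.$$
The terms are orthogonal. The $\chi^2$ divergence from $\bar p^{\otimes n}$ is thus $\sum_{0\ne h\in\mathcal D}\rho^{|h|}$, which is at most $1/100$ by Equation (4).

The mixtures over $\mathcal L$ and over $c^*+\mathcal L$ are consequently within total variation distance $1/10$. An estimator with accuracy $\varepsilon$ and confidence $2/3$ would force this distance to be at least $1/3$. ∎

The next lemma serves both remaining proofs. A *witness rule* for a conjunction $C$ assigns to each outcome outside $C$, possibly at random, a literal of $C$ that the outcome violates.

**Lemma 2.** *For each $T\ge1$ there are PMFs $\pi_+$ and $\pi_-$ over $3T+1$ binary variables, one of which is called $G_T$, and a family $\mathcal C$ of $6T+1$ conjunctions of at most three literals. For each sign and each $C\in\mathcal C$ there is a witness rule, and the following hold.*

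1. *We have $\pi_\pm(G_T=1)=1/2\pm1/14$. For either sign, every PMF $\nu$ with $\nu(C)\le\pi_\pm(C)$ for all $C\in\mathcal C$ satisfies $\nu(G_T=1)\ge\pi_\pm(G_T=1)$.*
2. *Each literal of each $C$ is the witness with probability at least $1/14$. These probabilities, and hence $\pi_\pm(C)$, do not depend on the sign, with one exception. The exception is a single-literal conjunction $C_0$, for which $\pi_\pm(C_0)=1/2\mp2^{-T}/14$.*
3. *We have $\pi_\pm(C)\ge1/28$. Also $\pi_\pm(C,\,W=y)\ge1/784$ for every variable $W$ not in $C$ and both values of $y$.*

**Proof.** Write the values of $(h,g,f,g')$ as strings. For $|\delta|\le1/28$, define a PMF $\lambda_\delta$ by
$$\lambda_\delta(0001)=\tfrac4{14}+\delta,\qquad\lambda_\delta(1111)=\tfrac1{14}+\delta,\qquad\lambda_\delta(1000)=\lambda_\delta(0010)=\tfrac1{14}-\delta,$$
with mass $1/14$ on each of
$$1100,\quad1101,\quad1110,\quad0000,\quad0100,\quad0101,\quad0110.$$
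The right-hand side of Equation (3) vanishes at all eleven points, and each has mass at least $1/28$. Moreover,
$$\lambda_\delta(g=1)=\tfrac12+\delta,\qquad\lambda_\delta(g'=1)=\tfrac12+2\delta.$$

Put $\delta_t:=\pm2^{t-T}/28$ for $t=1,\dots,T$. Give the block $(H_t,G_{t-1},F_t,G_t)$ the law $\lambda_{\delta_t}$. Consecutive blocks agree on the marginal of their common variable. We join them so that the blocks up to $t$ and those after $t$ are independent given $G_t$. This defines $\pi_\pm$.

The family $\mathcal C$ contains the six conjunctions of Example 3 in each block, together with $C_0:=\{G_0=0\}$.

*First claim.* The value of $\pi_\pm(G_T=1)$ follows from $2\delta_T=\pm1/14$. Put $\Delta_t:=\nu(G_t=1)-\pi_\pm(G_t=1)$. The constraint on $C_0$ gives $\Delta_0\ge0$. Take expectations in Equation (3) under $\nu$, and subtract those under $\pi_\pm$, for which equality holds. The constraints on the six conjunctions give $\Delta_t\ge2\Delta_{t-1}$. Hence $\Delta_T\ge0$.

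*Second claim.* Only four points have masses that depend on $\delta$. Their witnesses are listed below. A dash means that the point satisfies the conjunction.

| | $1111$ | $1000$ | $0001$ | $0010$ |
|---|---|---|---|---|
| $C_1$ | $g'$ | $g$ | split | $h$ |
| $C_2$ | $f$ | $g$ | $g$ | $f$ |
| $C_3$ | $f$ | $h$ | $g'$ | $f$ |
| $C_4$ | $h$ | $h$ | $g$ | $g$ |
| $C_5$ | – | $f$ | $f$ | – |
| $C_6$ | – | – | $h$ | $h$ |

For $C_1$, the point $0001$ sends mass $1/14+\delta$ to $g$, mass $1/14-\delta$ to $g'$, and mass $2/14+\delta$ to $h$. For $C_3$, the point $1101$ sends mass $1/28+\delta$ to $h$ and mass $1/28-\delta$ to $g'$. Every other point outside a conjunction gets a fixed violated literal.

In each row, the terms in $\delta$ cancel for each witness. These assignments give every literal mass at least $1/14$; for the literal $h$ of $C_2$, this mass comes from the point $0100$. Finally, $\pi_\pm(C_0)=1/2-\delta_1$, which is the stated value.

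*Third claim.* Inspection of the eleven points shows two facts:

- Each of the six conjunctions is consistent with both values of every other variable in its block.
- Each of $g$ and $g'$, paired with any other variable of the block, takes all four joint values.

These facts give $\pi_\pm(C)\ge1/28$. They also give $\pi_\pm(C,W=y)\ge1/28$ when $W$ lies in the block of $C$, where $C_0$ is assigned to the first block.

Otherwise, take the block nearest to $C$ that contains $W$. Let $G\ne W$ be the variable that it shares with its neighbour on the side of $C$. Given $G$, the variable $W$ is independent of $C$. By the second fact, it takes each value with conditional probability at least $1/28$. This gives the bound $1/28^2=1/784$. ∎

**Proof of Theorem 3.** For each sign we construct a model, and we let $P_\pm$ be the PMF that it generates.

Let $Z$ be uniform on $\mathcal C$. Let the potential outcomes $W_x$ of the first $3T+1$ treatments have law $\pi_\pm$, with $W_{x^*}=G_T$. Any further treatments have independent fair potential outcomes. We keep the symbol $\pi_\pm$ for the extended law, which still satisfies the third claim of Lemma 2.

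Put $\eta:=1/(1568k)$. Under the instrument value $C$, a unit with potential outcomes $w$ chooses its treatment as follows.

- If $w$ is outside $C$, it takes the treatment named by its witness.
- If $w$ is in $C$, it takes each treatment $x$ with probability $\eta/\pi_\pm(C,\,W_x=w_x)$. These probabilities sum to at most $784k\eta=1/2$. With the remaining probability, it takes the first treatment mentioned in $C$.

The choices for different instrument values are independent given $w$. This defines the joint law of $(R_X,R_Y)$.

A cell $(x,y)$ that violates a literal of $C$ has the corresponding witness probability. Every other cell has probability exactly $\eta$, except the remaining cell of the first treatment in $C$. That cell receives the rest of $\pi_\pm(C)$, which is at least $\eta$. This proves the first claim.

The violating cells have total probability $1-\pi_\pm(C)$. By Equation (2), every model generating $P_\pm$ satisfies $\nu(C)\le\pi_\pm(C)$ for all $C\in\mathcal C$. Lemma 2 then gives $\nu(W_{x^*}=1)\ge1/2\pm1/14$. The constructed model attains equality, which proves the second claim.

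The cell probabilities depend only on the witness probabilities and on $\pi_\pm(C)$. The two PMFs therefore agree at every instrument value except $C_0$. There they differ in two cells, by $2^{-T}/7$ in each. Both cells have conditional probability at least $1/2-1/28-1/784>0.46$. Hence
$$\chi^2(P_+\,\|\,P_-)\le\frac{2\cdot4^{-T}}{49\cdot0.46}<\frac{4^{-T}}{10}.$$
The Kullback–Leibler divergence is at most the $\chi^2$ divergence, and it is additive over observations. For $N\le4^T$, Pinsker's inequality bounds the total variation distance by $\sqrt{1/20}<1/4$. This is the third claim.

Finally, suppose that an estimator has accuracy $\varepsilon<1/14$ and confidence $2/3$. It exceeds $1/2$ with probability at least $2/3$ under $P_+$, and with probability at most $1/3$ under $P_-$. By the third claim, this requires $N>4^T$. ∎

**Proof of Theorem 4.** If $\mathcal G$ has $n$ endogenous variables, then $s_B\le k^n$. Both upper bounds follow from Theorem 1.

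For the lower bound, let $B$ be a component that is not nested, and put $T:=\lfloor(k-2)/6\rfloor$. In the models constructed below, every variable not explicitly defined is an independent fair bit that ignores its endogenous parents. The variables $Z$ and $Z'$ are independent and uniform, and also ignore their endogenous parents. The resulting PMFs are strictly positive. By Equation (1), all models generating one of them have the same kernel for $B$.

*Case 1: the second condition of Definition 1 fails.* Let $Y$ be the first member of $B$, in topological order, that has a parent $V\in B$ with $\mathrm{Ext}(V)\not\subseteq\mathrm{Ext}(Y)$. Choose $Z\in\mathrm{Ext}(V)\setminus\mathrm{Ext}(Y)$. Let $\mathbf X$ be the set of parents of $Y$ in $B$ that have $Z$ as a parent. It contains $V$.

By the choice of $Y$, every member of $B$ before $Y$ inherits all external parents of its parents in $B$. A parent of $Y$ in $B\setminus\mathbf X$ therefore cannot be reached, through arcs inside $B$, from any member that has $Z$ as a parent.

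Fix a state $e^\circ$ of $E_B$, and let only its $Z$-coordinate vary. In any model, the parents of $Y$ in $B\setminus\mathbf X$ then depend neither on $z$ nor on interventions on $\mathbf X$. Let $W_x$ be the value of $Y$ under $\mathrm{do}(\mathbf X=x,\,E_B=e^\circ)$. For every $z$, the solution of the equations of $B$ satisfies $Y=W_{\mathbf X}$. Equation (2) thus holds, with the kernel of $B$ in place of the conditional probabilities.

Give $V$ exactly $3T+1$ states, give $Z$ exactly $6T+1$ states, and make all other variables binary. Use the models of Theorem 3, with the vector $\mathbf X$ as the treatment. This is possible because every member of $\mathbf X$ has both $Z$ and the exogenous variable of $B$ as parents.

The lower probabilities of $\{W_{x^*}=1\}$ are $4/7$ and $3/7$. Every joint state has probability $\Omega(k^{-2})$, and the sample complexity exceeds $4^T$.

*Case 2: the second condition holds in $B$, but the first fails.* There are $V,V'\in B$ with
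$$Z\in\mathrm{Ext}(V)\setminus\mathrm{Ext}(V'),\qquad Z'\in\mathrm{Ext}(V')\setminus\mathrm{Ext}(V).$$
Fix all the other external parents of $B$. By the second condition, the value of $V$ in the solution does not depend on $z'$, and that of $V'$ does not depend on $z$. Call these values $A_z$ and $A'_{z'}$. In every model, the kernel determines the joint law of each pair $(A_z,A'_{z'})$.

Let $Z$ range over the $6T+2$ pairs $(W,j)$, where $W$ is a variable of Lemma 2 and $j\in\{0,1\}$. Let $Z'$ range over $\mathcal C$. Let $V$ be binary, and let $V'$ take values $(i,\beta)\in\{1,2,3\}\times\{0,1\}$.

To construct the models, draw the variables $W$ from $\pi_\pm$, and draw independent fair bits $u_W$. Set
$$A_{W,0}:=u_W,\qquad A_{W,1}:=u_W\oplus W.$$
Let $C$ have literals $W_1=c_1,\dots,W_s=c_s$. A unit outside $C$ whose witness is the $i$-th literal gets $A'_C:=(i,u_{W_i})$. A unit in $C$ gets an independent uniform value.

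Let $\omega_i$ be the probability of the $i$-th witness, with $\omega_i=0$ for $i>s$. Then
$$\Pr\big(A_{W,j}=a,\ A'_C=(i,\beta)\big)=\frac{\pi_\pm(C)}{12}+\gamma\,\omega_i,$$
where $\gamma\in\{0,1/4,1/2\}$ depends on the indices but not on the sign.

By Lemma 2, these probabilities are bounded away from zero, and they differ between the two signs by $O(2^{-T})$. Every joint state thus has probability $\Omega(k^{-2})$, and the $\chi^2$ divergence between the two endogenous PMFs is $O(4^{-T})$.

Now take any model that generates one of these PMFs. Define $W:=A_{W,0}\oplus A_{W,1}$, and let $\nu$ be the joint law of these variables. When $A'_C=(i,\beta)$ with $i\le s$, define
$$\sigma_C:=\mathbf 1[A_{W_i,0}=\beta]+\mathbf 1[A_{W_i,1}=\beta\oplus c_i\oplus1]-1.$$
Set $\sigma_C:=0$ when $i>s$.

If $W_i=c_i$, exactly one of the two indicators equals one. Hence $\sigma_C$ vanishes on $C$, and it is at most one elsewhere. It follows that $\mathbb E\sigma_C\le1-\nu(C)$.

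Each term of $\sigma_C$ involves $A'_C$ and at most one $A_z$, so $\mathbb E\sigma_C$ is determined by the kernel. In the constructed model, $\sigma_C$ is the indicator of the complement of $C$. Therefore $\mathbb E\sigma_C=1-\pi_\pm(C)$, and $\nu(C)\le\pi_\pm(C)$.

By Lemma 2, the event $\{A_{G_T,0}\ne A_{G_T,1}\}$ has lower probability $4/7$ for one sign and $3/7$ for the other. This event compares two interventions. The argument that ends the proof of Theorem 3 gives sample complexity $\Omega(4^T)$.

In both cases the sample complexity is $2^{\Omega(k)}$ for $\alpha=c/k^2$, provided that $c>0$ is small enough. ∎
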